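\documentclass{article}
\usepackage[plain]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\co}{\operatorname{co}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Approximating the Equilibrium Payoffs of Repeated Games with Public Correlation by Exact Finite-State Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burkov and Chaib-draa approximate the subgame-perfect equilibrium (SPE) payoffs of a discounted repeated game by finite automata from which a player can gain up to $\epsilon$ by deviating. This paper reduces that gain to zero in games with public correlation, provided that the discount factor is raised slightly or avoids a finite set. Mixed strategies and any number of players are allowed, and the game need not be generic.

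For every discount factor $\gamma$, we construct one finite automaton that is an exact SPE at a discount factor of at most $\gamma+\epsilon(1-\gamma)$ and approximates every SPE payoff at $\gamma$ to within $\epsilon$. For fixed numbers of players and actions, it is computed in time polynomial in the input length, $1/\epsilon$ and $1/(1-\gamma)$.

For a given $n$-player game with payoffs in $[0,1]$, the increase is unnecessary at all but $\lceil 2/\epsilon\rceil^n$ discount factors. Outside these, a second algorithm approximates the SPE payoff set from the inside, with a certified Hausdorff error. A four-player example shows that exceptions do occur.
\end{abstract}

\section{Introduction}

The designer of a multiagent system can recommend strategies to selfish agents, but cannot force them to comply. When the interaction is a repeated game, a recommendation enforces itself if it is a subgame-perfect equilibrium (SPE). Artificial agents also need it to fit in a finite memory. One therefore wants to compute finite automata that are equilibria and that yield, at least approximately, every payoff that an equilibrium can yield.

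The main theorem of \citet[Theorem~2]{bc} gives a relaxed solution. Their algorithm terminates and produces automata that approximately deliver the promised payoffs. However, a player may gain up to $\epsilon$ by deviating from them.

Consider a Prisoner's Dilemma in which mutual cooperation pays $2$, mutual defection pays $0$ and a lone defector receives $3$. Grim trigger is an SPE when the discount factor is at least $1/3$. Just below $1/3$ it passes the relaxed test, although both players strictly prefer to defect. Here a little more patience repairs the strategies. It is less clear that a repair is possible in general. A player who randomizes has to be exactly indifferent, and rounding the continuation payoffs to finitely many values destroys such equalities. The set of SPE payoffs may also be flat or very thin, which leaves no evident room to restore them.

In this paper, we show that a repair is always possible when the players have a public correlating device. Burkov and Chaib-draa assume the same device in the version of their algorithm that retains all mixed SPE payoffs. For $n$ players, payoffs in $[0,1]$ and a discount factor $\gamma$, our results are as follows.
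\begin{enumerate}
\item In every game, one finite automaton approximates all SPE payoffs at $\gamma$ to within $\epsilon$ and is an \emph{exact} SPE at some discount factor $\beta\le\gamma+\epsilon(1-\gamma)$. At $\gamma$ itself, it still has the guarantee of Burkov and Chaib-draa. The bound on its size does not depend on the number of actions. For games of fixed size, it is computed in time polynomial in the input length and $1/(\epsilon(1-\gamma))$ (Theorem~\ref{thm:main}).
\item For each game and each $\epsilon$, exactness is achieved at $\gamma$ itself, except for at most $\lceil2/\epsilon\rceil^n$ values of $\gamma$. The output then approximates the SPE payoff set to within $\epsilon$ in Hausdorff distance (Theorem~\ref{thm:same}).
\item If the SPE payoff set contains a cube of a given side length, then the first result needs only linear programming and rational probabilities. The time is quasi-polynomial in the number of actions when that side length, $n$, $\epsilon$ and $\gamma$ are fixed (Theorem~\ref{thm:many}).
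\item In a four-player game with $\gamma=1/2$, some SPE payoff is bounded away from the payoffs of all exact finite automata (Theorem~\ref{thm:example}). So one cannot in general take $\beta=\gamma$ in the first result, or drop the exceptions from the second.
\end{enumerate}

Section~\ref{sec:problem} gives the definitions, and Section~\ref{sec:previous} reviews earlier work. The algorithms are described in Section~\ref{sec:algorithms} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:example} contains the example, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Problem Statement}\label{sec:problem}

\subsection{Stage-Game}

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$, and $A\equiv\times_iA_i$. Payoffs are given by $r:A\to[0,1]^n$; any game takes this form after rescaling. A mixed action profile is an element $\alpha$ of $\times_i\Delta(A_i)$, and functions on $A$ are extended to such profiles by expectation. Distances between payoff profiles are measured in the maximum norm $\|\cdot\|$. We write $\co X$ for the convex hull of $X$. The notation $O_n(\cdot)$ hides a factor that depends only on $n$.

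\subsection{Repeated Game}

The stage-game is played in periods $t=0,1,\ldots$. Each period opens with an independent public signal, uniform on $(0,1]$. A strategy maps the signals seen so far and the past pure action profiles, measurably, to a mixed action. Mixed actions themselves are not observed. For $\gamma\in[0,1)$, a strategy profile $\sigma$ has the payoff profile
\[
u^\gamma(\sigma)\equiv(1-\gamma)\,\mathrm{E}_\sigma\sum_{t\ge0}\gamma^tr(a^t).
\]

\subsection{Subgame-Perfect Equilibrium}

A strategy profile is an SPE if its continuation after every history is a Nash equilibrium. Let $V^\gamma$ be the set of SPE payoff profiles, evaluated before the first signal. It contains all SPE payoff profiles of the game without signals.

Given continuation payoffs $w:A\to\R^n$, the \emph{augmented game} is the stage-game with payoff function $(1-\gamma)r+\gamma w$. The pair $(\alpha,w)$ \emph{supports} $v$ at $\gamma$ if $\alpha$ is a Nash equilibrium of this game with payoff profile $v$. Let $B^\gamma(X)$ be the set of points supported at $\gamma$ by a pair with $w(A)\subseteq X$. We use the following standard result; see \citet[Sections~2.5 and~7.3]{ms} for mixed strategies and public correlation.

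\begin{theorem}[\citealp{aps}]\label{thm:aps}
The set $V^\gamma$ is nonempty, compact and convex, and $V^\gamma=\co B^\gamma(V^\gamma)$. If $\gamma\le\gamma'<1$, then $V^\gamma\subseteq V^{\gamma'}$.
\end{theorem}

We call a set $Q$ \emph{$\gamma$-self-generating} if $Q\subseteq B^\gamma(\co Q)$.

\subsection{Strategy Profile Automata}

An \emph{automaton} $M\equiv(Q,f,\tau)$ has a finite set of states $Q$, a decision function $f:Q\to\times_i\Delta(A_i)$ and a transition function $\tau:Q\times A\to\Delta(Q)$. It may be started from a state or from a lottery over states. All lotteries over states are resolved by the public signal, so every player knows the current state.

Let $u^\gamma(M,q)$ be the payoff profile from state $q$. Let $g_i^\gamma(M,q)$ be the highest payoff that player $i$ can obtain from $q$, with any strategy, while the others follow $M$. The payoff profiles of all initial lotteries form the polytope
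\[
W^\gamma(M)\equiv\co\{u^\gamma(M,q):q\in Q\}.
\]
We say that $M$ is \emph{exact at $\gamma$} if $g_i^\gamma(M,q)=u_i^\gamma(M,q)$ for all $i$ and $q$. In that case $M$ induces an SPE from every initial lottery, and so $W^\gamma(M)\subseteq V^\gamma$.

\subsection{Problem Statement}

Given $r$, $\gamma$ and $\epsilon$, we seek an automaton whose payoff polytope comes within $\epsilon$ of every point of $V^\gamma$. It should be exact at $\gamma$ or, failing that, at a slightly larger discount factor.

Statements about computation assume rational inputs of total binary length $L$, and count bit operations. Exact equilibria can require irrational probabilities, so the output consists of real algebraic numbers. Each is given by an integer polynomial and an isolating interval. Statements about existence hold for real inputs.

\section{Previous Work}\label{sec:previous}

The closest work falls into three groups. The first relaxes the incentives. \citet{ks} approximate any SPE by a finite automaton that is a subgame-perfect $\epsilon$-equilibrium. \citet{bc} compute such automata by splitting and discarding hypercubes. Their analysis allows on the order of $(\epsilon(1-\gamma))^{-n}$ hypercubes, and their program for all mixed equilibria is formulated for two players. More recently, \citet{bht} use a discretization into cubes for $\epsilon$-Nash equilibria of concurrent stopping games. These guarantees do not say that a computed payoff is close to the payoff of an exact equilibrium.

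The second group applies self-generation at a given discount factor. \citet{jyc} compute inner and outer bounds for pure strategies with public correlation. For two players in that setting, \citet{as} prove that the payoff set has at most $3|A|$ extreme points, so that exact finite automata suffice. \citet{abs} treat pure strategies in stochastic games, and exhibit a three-player repeated game with infinitely many extreme equilibrium payoffs. Mixed equilibria without correlation are studied by \citet{bs} and \citet{berg}. We know of no published guarantee that exact finite automata approach the whole mixed SPE payoff set of an arbitrary game in the sense of Theorem~\ref{thm:main} or~\ref{thm:same}.

The third group concerns very patient players. It includes the folk theorems \citep{fm,flm}, the analysis of payoff sets of lower dimension \citep{flt} and the algorithm of \citet{ls}. These results do not describe $V^\gamma$ at a prescribed $\gamma$.

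Several of our tools are borrowed. \citet{ellison} uses public randomization to make patient players act as if they were less patient; see also the ``rebooting'' of \citet{cghst}. Lemma~\ref{lem:margin} combines this idea with the translation of continuation payoffs used by \citet{flm}. Lemma~\ref{lem:select} is the polytope approximation of \citet{dudley} and \citet{bi}. Theorem~\ref{thm:many} uses the sampling method of \citet{lmm} and \citet{bbp}, and restores indifference through continuation payoffs, as \citet{fm} do.

We also need real algebraic geometry. Consider prenex first-order formulas over the reals with rational coefficients, in which the number of variables and the degrees are bounded by constants. The number of polynomials is unrestricted. We call these \emph{bounded formulas}. The following tasks take polynomial time \citep[Chapters~13 and~14]{bpr}:
\begin{enumerate}
\item[(R1)] converting a bounded formula into an equivalent bounded formula without quantifiers;
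\item[(R2)] deciding whether a bounded formula has a solution and, if so, finding one whose coordinates are algebraic of bounded degree;
\item[(R3)] listing all sign vectors attained by a given list of polynomials of bounded degree in a bounded number of variables.
\end{enumerate}
A bounded number of algebraic constants of bounded degree may appear in such a formula, since each can be defined with one more variable.

\section{The Algorithms}\label{sec:algorithms}

The construction starts from an identity. Shrink $V^\gamma$ toward one of its points by a factor $1-\eta$, and multiply $1-\gamma$ by the same factor. The shrunken set is then supported by the same mixed actions as before, with continuation payoffs in a still smaller copy of $V^\gamma$. The margin between the two copies absorbs rounding errors without disturbing any equilibrium condition.

This margin is proportional to the width of $V^\gamma$ in each direction. A fixed grid is therefore inadequate when $V^\gamma$ is thin, and it can miss a flat set entirely. We need an affine image of a grid that fits the unknown set. Algorithm~\ref{alg:solve} handles all affine images at once. This is possible because they fall into polynomially many classes, within each of which the same grid points are discarded.

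\begin{algorithm}[htb]
\caption{\textsc{Solve}$(\gamma,\epsilon)$ for the stage-game $r$.}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Let $\eta\equiv\epsilon/6$, $\delta_1\equiv\eta(1-\gamma)$ and $\gamma_1\equiv\gamma+\delta_1$;
\STATE Let $\delta_2\equiv\eta(1-\gamma_1)$ and $\beta\equiv\gamma_1+\delta_2$;
\STATE Let $G\equiv[-1,1]^n\cap k^{-1}\mathbb{Z}^n$, where $k\equiv\lceil4n^2/\delta_1\rceil$;
\STATE Set $Z\leftarrow\textsc{Survivors}(G,\gamma_1)$;
\STATE Set $(c_2,Z')\leftarrow\textsc{Select}(Z,\delta_2/4)$;
\STATE Set $Q\leftarrow(1-\eta)Z'+\eta c_2$;
\RETURN $\beta$, $Q$ and $\textsc{Automaton}(Q,\beta)$.
\end{algorithmic}
\end{algorithm}

\subsection{Discarding Grid Points}

A \emph{frame} is an affine map $T:\R^n\to\R^n$, possibly singular, whose $n^2+n$ coefficients lie in $[-n,n]$. A \emph{test} is a pair $(y,S)$, where $y\in G$ and $S$ assigns to each $a\in A$ an $(n+1)$-tuple $S_a$ of points of $G$. A frame $T$ \emph{passes} this test if $T(y)$ is supported at $\gamma_1$ by a pair $(\alpha,w)$ with $w(a)\in\co T(S_a)$ for every $a$.

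For a given frame, start with $C=G$. Delete a point $y$ from $C$ whenever $T$ passes no test $(y,S)$ whose tuples all lie in $C$. Let $C_T$ be what remains when no deletion is possible. The procedure \textsc{Survivors} returns a formula that defines
\[
Z\equiv\bigcup_{\text{frames }T}T(C_T).
\]
Lemma~\ref{lem:time} shows how to write this formula in polynomial time.

\subsection{Selecting the States}

The procedure $\textsc{Select}(Z,\xi)$ takes a nonempty compact set $Z$ and a number $\xi\in(0,1)$. It returns a center $c$ and a finite set $Z'\subseteq Z$. Let $P\equiv\co Z$ and $d\equiv\dim P$. If $d=0$, then $c$ is the only point of $Z$, and $Z'=Z$. Otherwise there are three steps.
\begin{enumerate}
\item Choose $z_0,\ldots,z_d\in Z$ spanning a simplex of largest $d$-dimensional volume, and let $c$ be its centroid. Give the point $c+\sum_{j=1}^dx_j(z_j-z_0)$ the coordinates $x\in\R^d$.
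\item Let $l$ be the least positive integer with $(d/l)^2\le\xi/(d(d+1))$. List the points of $l^{-1}\mathbb{Z}^d$ on the boundary of $[-3,3]^d$.
\item For each listed point, find the nearest point of $P$, using Euclidean distance in these coordinates. Write it as a convex combination of $d+1$ points of $Z$, and put those points in $Z'$.
\end{enumerate}

\subsection{Computing Strategies}

Let $Q$ be nonempty, finite and $\gamma$-self-generating. The procedure $\textsc{Automaton}(Q,\gamma)$ uses the points of $Q$ as states. For each $q\in Q$, it finds a pair $(\alpha,w)$ that supports $q$ at $\gamma$ with $w(A)\subseteq\co Q$. It sets $f(q)=\alpha$ and lets $\tau(q,a)$ be a lottery over $Q$ with mean $w(a)$.

\subsection{Stopping Criterion at the Given Discount Factor}

To obtain exactness at $\gamma$ itself, Algorithm~\ref{alg:same} calls \textsc{Solve} once below $\gamma$ and once at $\gamma$. The first call gives a subset of $V^\gamma$. The second gives a set whose small neighborhood contains $V^\gamma$. The algorithm stops when the two are close.

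\begin{algorithm}[htb]
\caption{An exact automaton at $\gamma$, with accuracy $\epsilon$.}\label{alg:same}
\begin{algorithmic}[1]
\FOR{$s=1/2,1/4,1/8,\ldots$}
\IF{$s\le\gamma$}
\STATE Let $Q^-$ be the set of states returned by $\textsc{Solve}(\gamma-s,s)$;
\STATE Let $Q^+$ be the set of states returned by $\textsc{Solve}(\gamma,s)$;
\IF{every point of $Q^+$ is within $\epsilon-s$ of $\co Q^-$}
\RETURN $\textsc{Automaton}(Q^-,\gamma)$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Every Game and Every Discount Factor}

\begin{theorem}\label{thm:main}
For any repeated game with public correlation, any $\gamma\in[0,1)$ and any $\epsilon\in(0,1)$, Algorithm~\ref{alg:solve} defines a discount factor $\beta\in(\gamma,\gamma+\epsilon(1-\gamma)]$ and a finite automaton $M$ with the following properties.
\begin{enumerate}
\item $M$ is exact at $\beta$. In particular, $W^\beta(M)\subseteq V^\beta$.
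\item For some $c\in V^\beta$,
\[
(1-\epsilon)V^\gamma+\epsilon c\subseteq W^\beta(M).
\]
Thus for each $v\in V^\gamma$ there is $v'\in W^\beta(M)$ with $\|v-v'\|\le\epsilon$ and $v'_i\ge(1-\epsilon)v_i$ for all $i$.
\item At the original discount factor, $g_i^\gamma(M,q)-u_i^\gamma(M,q)\le\epsilon$ for all $i$ and $q$, and every point of $V^\gamma$ is within $\epsilon$ of $W^\gamma(M)$.
\item $M$ has $O_n\big((\epsilon(1-\gamma))^{-(n-1)/2}\big)$ states.
\end{enumerate}
For rational inputs and fixed $n$ and $|A|$, the algorithm runs in time polynomial in $L$ and $1/(\epsilon(1-\gamma))$.
\end{theorem}

Property~3 solves the problem posed by \citet{bc} for games with public correlation: the $\epsilon$-neighborhood of $W^\gamma(M)$ contains all SPE payoffs, and $M$ delivers each of its points to within $\epsilon$. Properties~1 and~2 are the main improvement. We prove the theorem through five lemmas.

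\begin{lemma}\label{lem:automaton}
Let $Q$ be nonempty, finite and $\gamma$-self-generating, and let $\gamma\le\gamma'<1$. Then $Q$ is $\gamma'$-self-generating. The automaton $M=\textsc{Automaton}(Q,\gamma')$ is exact at $\gamma'$, and $u^{\gamma'}(M,q)=q$ for every $q\in Q$.
\end{lemma}
\begin{proof}
Suppose that $\gamma'>\gamma$, and let $(\alpha,w)$ support $q$ at $\gamma$ with $w(A)\subseteq\co Q$. Put $\lambda=(1-\gamma')/(1-\gamma)$ and $w'=(\lambda\gamma w+(1-\lambda)q)/\gamma'$. Since $\lambda\gamma+1-\lambda=\gamma'$, the values of $w'$ lie in $\co Q$. Moreover,
\[
(1-\gamma')r+\gamma'w'=\lambda\big((1-\gamma)r+\gamma w\big)+(1-\lambda)q.
\]
Hence $(\alpha,w')$ supports $q$ at $\gamma'$.

By the construction of $M$, the map $q\mapsto q$ solves the linear equations for the payoffs of the states. Since $f(q)$ is a Nash equilibrium of the augmented game at $q$, the map $q\mapsto q_i$ also solves the Bellman equation for player $i$'s best response. Both systems are fixed point equations of contractions, so their solutions are unique. Therefore $u_i^{\gamma'}(M,q)=q_i=g_i^{\gamma'}(M,q)$.
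\end{proof}

\begin{lemma}\label{lem:margin}
Let $\gamma\in[0,1)$, $\eta\in(0,1/2]$, $\delta=\eta(1-\gamma)$ and $\gamma'=\gamma+\delta$. Let $K$ be convex, let $c\in K$, and write $K[t]\equiv c+t(K-c)$. Suppose that a set $Y$ satisfies:
\begin{enumerate}
\item[(a)] each $y\in Y$ equals $(1-\eta)z+\eta c+e$ for some $z\in B^\gamma(K)$ and some $e\in\frac\delta4(K-c)$;
\item[(b)] $\co Y\supseteq K[1-\eta-\delta/4]$.
\end{enumerate}
Then $Y$ is $\gamma'$-self-generating, and $\co Y\supseteq(1-2\eta)K+2\eta c$.
\end{lemma}
\begin{proof}
The sets $K[t]$ increase with $t\ge0$. Since $\delta/4\le\eta$, the last claim follows from (b).

Take $y$, $z$ and $e$ as in (a). Let $(\alpha,w)$ support $z$ at $\gamma$ with $w(A)\subseteq K$, and let $H=(1-\gamma)r+\gamma w$. Define
\begin{equation}\label{eq:cont}
w'(a)\equiv c+\frac{(1-\eta)\gamma\,(w(a)-c)+e}{\gamma'}.
\end{equation}
We have $1-\gamma'=(1-\eta)(1-\gamma)$ and $\gamma'-(1-\eta)\gamma=\eta$. Consequently,
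\begin{equation}\label{eq:identity}
(1-\gamma')r+\gamma'w'=(1-\eta)H+\eta c+e.
\end{equation}
The right side is a positive multiple of $H$ plus a constant. So $\alpha$ is a Nash equilibrium of it, with payoff profile $y$.

It remains to locate $w'$. By convexity, $w'(a)\in K[\theta]$, where $\theta=((1-\eta)\gamma+\delta/4)/\gamma'$. Now
\[
\gamma'\Big(1-\eta-\frac\delta4-\theta\Big)=(1-\eta)\delta-(1+\gamma')\frac\delta4\ge0.
\]
By (b), $w'(a)\in\co Y$ for all $a$.
\end{proof}

Below, $h_X(\lambda)\equiv\sup_{x\in X}\lambda\cdot x$ is the support function of $X$, and $|\cdot|$ is the Euclidean norm of a vector. Recall that $h_X=h_{\co X}$. For compact convex sets, $X\subseteq X'$ if and only if $h_X\le h_{X'}$.

\begin{lemma}\label{lem:frame}
The set $Z$ in Algorithm~\ref{alg:solve} is compact, $\gamma_1$-self-generating and contained in $V^{\gamma_1}$. For some $c_1\in V^\gamma$,
\[
\co Z\supseteq(1-2\eta)V^\gamma+2\eta c_1.
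\]
\end{lemma}
\begin{proof}
Call $C\subseteq G$ \emph{stable for $T$} if, for every $y\in C$, the frame $T$ passes some test $(y,S)$ with all tuples in $C$. By Carath\'eodory's theorem, this holds exactly when $T(C)$ is $\gamma_1$-self-generating. The set $C_T$ is stable. It also contains every stable set, because no point of a stable set can be the first of that set to be deleted. Thus $Z$ is a union of finite $\gamma_1$-self-generating sets. It is therefore $\gamma_1$-self-generating, and Lemma~\ref{lem:automaton} gives $Z\subseteq V^{\gamma_1}$.

Passing a test means that finitely many non-strict polynomial inequalities hold for $T$, some $\alpha$ and some convex weights. All of these range over compact sets, so the frames that pass a given test form a compact set. Taking finite unions and intersections, so do the frames for which a given $C$ is stable. The set $Z$ is the union, over $C\subseteq G$ and $y\in C$, of the images of these sets under $T\mapsto T(y)$. Hence $Z$ is compact.

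We now exhibit one good frame. Let $K=V^\gamma$ and $d=\dim K$. Identify the affine hull of $K$ with $\R^d$, put $K_0=K\times[0,1]^{n-d}$, and let $T$ be the projection onto the first factor. Then $K_0$ has nonempty interior in $\R^n$, and $T(K_0)=K$. By Theorem~\ref{thm:aps}, the set $X=B^\gamma(K)\times[0,1]^{n-d}$ has convex hull $K_0$.

Let $\mathbb{B}$ be the Euclidean unit ball. By the theorem of \citet{john}, after an invertible affine change of coordinates in the domain of $T$,
\[
\tfrac1n\mathbb{B}\subseteq K_0\subseteq\mathbb{B}.
\]
Since $T$ maps $\frac1n\mathbb{B}$ into $[0,1]^n$, its coefficients lie in $[-n,n]$. So $T$ is a frame. Put $c_1=T(0)\in K$.

For each $x\in X$, choose $y(x)\in G$ with
\[
|y(x)-(1-\eta)x|\le\frac{\sqrt n}{k}\le\frac{\delta_1}{4n},
\]
and let $C$ be the set of chosen points. Each error $y(x)-(1-\eta)x$ lies in $\frac{\delta_1}4K_0$. For every unit vector $\lambda$ we have $h_{K_0}(\lambda)\ge1/n$, and hence
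\[
h_C(\lambda)\ge(1-\eta)h_{K_0}(\lambda)-\frac{\delta_1}{4n}\ge\Big(1-\eta-\frac{\delta_1}4\Big)h_{K_0}(\lambda).
\]
Thus $\co C\supseteq(1-\eta-\delta_1/4)K_0$. Applying $T$, we see that $Y=T(C)$ satisfies (a) and (b) of Lemma~\ref{lem:margin} with center $c_1$. So $C$ is stable for $T$, and $Y\subseteq Z$. The same lemma gives the stated inclusion.
\end{proof}

\begin{lemma}\label{lem:select}
The output $(c,Z')$ of $\textsc{Select}(Z,\xi)$ satisfies $c\in P\equiv\co Z$,
\[
\co Z'\supseteq c+(1-\xi)(P-c)\qquad\text{and}\qquad|Z'|=O_n(\xi^{-(n-1)/2}).
\]
\end{lemma}
\begin{proof}
Assume $d\ge1$, and work in the coordinates of the procedure, in which $c=0$. Replacing $z_j$ by a point $z\in Z$ multiplies the volume of the simplex by the absolute value of the $j$th barycentric coordinate of $z$. By maximality, all these coordinates lie in $[-1,1]$, so $P\subseteq[-2,2]^d$. The simplex contains the ball of radius $1/(d(d+1))$ around $0$, and so does $P$.

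Fix a unit vector $\lambda$, and let $p\in P$ maximize $\lambda\cdot p$. For some $t\ge1$, the point $x^*=p+t\lambda$ lies on the boundary of $[-3,3]^d$. Its nearest point in $P$ is $p$. Choose a listed point $x$ with $|x-x^*|\le d/l$, and let $p'\in\co Z'$ be its nearest point in $P$. Projection onto a convex set gives $|p-p'|\le d/l$ and $(x-p')\cdot(p-p')\le0$. Therefore
\[
t\,\lambda\cdot(p-p')=(x^*-x)\cdot(p-p')+(x-p')\cdot(p-p')-|p-p'|^2\le(d/l)^2.
\]
By the choice of $l$, we get $h_{Z'}(\lambda)\ge h_P(\lambda)-(d/l)^2\ge(1-\xi)h_P(\lambda)$. This proves the inclusion.

At most $2d(6l+1)^{d-1}$ points are listed, and each contributes at most $d+1$ points to $Z'$. Since $l=O_n(\xi^{-1/2})$ and $d\le n$, the bound on $|Z'|$ follows.
\end{proof}

\begin{lemma}\label{lem:time}
For rational inputs and fixed $n$ and $|A|$, Algorithm~\ref{alg:solve} can be executed in time polynomial in $L$ and $1/(\epsilon(1-\gamma))$.
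\end{lemma}
\begin{proof}
There are $|G|^{1+(n+1)|A|}$ tests, which is polynomially many. Passing one test is a bounded formula. Its free variables are the coefficients of $T$, and its quantified variables are $\alpha$ and the $(n+1)|A|$ convex weights. Apply (R1) to each test separately. Then apply (R3) to the list of all resulting polynomials, which share the same $n^2+n$ variables. This gives polynomially many sign vectors.

The sign vector $\zeta$ of a frame determines which tests it passes. It therefore determines $C_T$, which we denote by $C_\zeta$ and compute by at most $|G|$ deletions. A point $x$ belongs to $Z$ if and only if
\[
\text{there is a frame $T$ such that}\quad\bigvee_\zeta\Big(T\text{ has sign vector }\zeta\ \wedge\bigvee_{y\in C_\zeta}x=T(y)\Big).
\]
This is a bounded formula of polynomial length.

By Carath\'eodory's theorem, membership in $\co Z$ is also a bounded formula. The squared volume of a simplex is proportional to a Gram determinant. So (R2) finds $d$ and the largest simplex in \textsc{Select}. One more application for each listed point finds the nearest point together with its convex representation.

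In \textsc{Automaton}, try for each state every assignment of $(n+1)$-tuples of states to action profiles. By Lemma~\ref{lem:select}, there are polynomially many assignments. For each one, (R2) looks for $\alpha$ and the transition probabilities.

Each of these formulas contains boundedly many previously computed algebraic numbers, and these dependencies have bounded depth. Hence all degrees stay bounded and all lengths stay polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=\co Z$. By Lemma~\ref{lem:frame}, $Z'\subseteq B^{\gamma_1}(P)$. By Lemma~\ref{lem:select},
\[
\co Q\supseteq c_2+(1-\eta)(1-\delta_2/4)(P-c_2)\supseteq c_2+(1-\eta-\delta_2/4)(P-c_2).
\]
Apply Lemma~\ref{lem:margin} at the discount factor $\gamma_1$, with $K=P$, $Y=Q$ and $e=0$. It shows that $Q$ is $\beta$-self-generating and that $\co Q\supseteq(1-2\eta)P+2\eta c_2$. By Lemma~\ref{lem:automaton}, $M$ is exact at $\beta$ and $W^\beta(M)=\co Q$. Also, $1-\beta=(1-\eta)^2(1-\gamma)$, so $\beta$ lies in the stated interval. This proves property~1.

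Put $\kappa=1-(1-2\eta)^2\le4\eta$. Combining the last inclusion with Lemma~\ref{lem:frame} gives
\begin{equation}\label{eq:cover}
(1-\kappa)V^\gamma+\kappa c'\subseteq W^\beta(M),
\end{equation}
where $c'$ is a convex combination of $c_1$ and $c_2$, and so lies in $V^\beta$. Average the left side, with weight $(1-\epsilon)/(1-\kappa)$, with any fixed point of $W^\beta(M)$. The result is property~2.

For every period $t$, we have $(1-\beta)\beta^t\ge(1-\eta)^2(1-\gamma)\gamma^t$. So the two distributions over periods are at total variation distance at most $2\eta$. Since stage payoffs lie in $[0,1]$, it follows that $\|u^\beta(\sigma)-u^\gamma(\sigma)\|\le2\eta$ for every strategy profile $\sigma$. Hence a deviation from $M$ gains at most $4\eta$ at $\gamma$. By \eqref{eq:cover}, every point of $V^\gamma$ is within $4\eta+2\eta=\epsilon$ of $W^\gamma(M)$. This is property~3.

Property~4 follows from Lemma~\ref{lem:select}, because $\delta_2\ge\epsilon(1-\gamma)/12$. Lemma~\ref{lem:time} gives the running time.
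\end{proof}

\subsection{Exactness at the Given Discount Factor}

\begin{theorem}\label{thm:same}
For any repeated game with public correlation and any $\epsilon\in(0,1)$, there is a nonempty set $E_\epsilon$ of at most $\lceil2/\epsilon\rceil^n$ discount factors with the following property. Let $\gamma\in[0,1)\setminus E_\epsilon$ and $s_0\equiv\min\{\epsilon,\operatorname{dist}(\gamma,E_\epsilon)\}$. Then Algorithm~\ref{alg:same} stops, and its output $M$ satisfies:
\begin{enumerate}
\item $M$ is exact at $\gamma$;
\item $W^\gamma(M)\subseteq V^\gamma$, and every point of $V^\gamma$ is within $\epsilon$ of $W^\gamma(M)$;
\item $M$ has $O_n\big((s_0(1-\gamma))^{-(n-1)/2}\big)$ states.
\end{enumerate}
For rational inputs and fixed $n$ and $|A|$, the time is polynomial in $L$ and $1/(s_0(1-\gamma))$. Properties~1 and~2 hold whenever the algorithm stops, even if $\gamma\in E_\epsilon$.
\end{theorem}
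\begin{proof}
The call $\textsc{Solve}(\gamma-s,s)$ returns a discount factor of at most $\gamma$. By Lemma~\ref{lem:automaton}, any output $M$ is thus exact at $\gamma$, with $W^\gamma(M)=\co Q^-$. By Theorem~\ref{thm:main}, every point of $V^\gamma$ is within $s$ of $\co Q^+$. When the stopping test succeeds, all of $\co Q^+$ is within $\epsilon-s$ of $\co Q^-$, by convexity. This proves properties~1 and~2.

Divide $[0,1]^n$ into $\lceil2/\epsilon\rceil^n$ equal closed cubes, and let $\psi(\gamma)$ be the number of them that meet $V^\gamma$. The function $\psi$ is nondecreasing, with values in $\{1,\ldots,\lceil2/\epsilon\rceil^n\}$. Let $E_\epsilon$ consist of $0$ and the discontinuities of $\psi$. It has at most $\lceil2/\epsilon\rceil^n$ elements.

Let $\gamma\notin E_\epsilon$, and consider the first $s$ in the loop with $s\le s_0/4$. Then $s_0/8<s<\gamma$. Let $\beta^+\le\gamma+s$ be the discount factor returned by $\textsc{Solve}(\gamma,s)$. The function $\psi$ is constant on $[\gamma-s,\beta^+]$, so the nested sets $V^{\gamma-s}$ and $V^{\beta^+}$ meet the same cubes. Each point of $Q^+\subseteq V^{\beta^+}$ is therefore within $\epsilon/2$ of $V^{\gamma-s}$. By Theorem~\ref{thm:main}, it is within $\epsilon/2+s\le\epsilon-s$ of $\co Q^-$. So the algorithm stops at this $s$ or earlier.

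The stopping test is carried out by applying (R2) to each point of $Q^+$ and each $(n+1)$-tuple from $Q^-$. The bounds on size and time now follow from Theorem~\ref{thm:main} and the proof of Lemma~\ref{lem:time}.
\end{proof}

The algorithm does not need to know $E_\epsilon$. The first part of the next corollary is an exact counterpart of the approximation theorem of \citet{ks}.

\begin{corollary}\label{cor:generic}
Consider any repeated game with public correlation.
\begin{enumerate}
\item For all but countably many $\gamma$, every point in the relative interior of $V^\gamma$ is the payoff of a finite automaton that is exact at $\gamma$, started from a suitable lottery.
\item Let the payoffs and $\epsilon$ be rational, and let $J$ be a positive integer. For all but at most $\lceil2/\epsilon\rceil^n$ of the discount factors $0,1/J,\ldots,(J-1)/J$, Algorithm~\ref{alg:same} stops in time polynomial in $L$, $J$ and $1/\epsilon$, for fixed $n$ and $|A|$.
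\end{enumerate}
\end{corollary}
\begin{proof}
The payoffs of automata that are exact at $\gamma$ form a convex subset of $V^\gamma$, because the disjoint union of two such automata is another one. If $\gamma$ belongs to none of the sets $E_{2^{-j}}$, $j\ge1$, this subset is dense. A convex set has the same relative interior as its closure, which proves part~1.

Each point of $E_\epsilon$ is at distance less than $1/(2J)$ from at most one of the listed discount factors. All the others satisfy $s_0\ge\min\{\epsilon,1/(2J)\}$ and $1-\gamma\ge1/J$. This proves part~2.
\end{proof}

\subsection{Games with Many Actions}

The degree of the polynomial in Theorem~\ref{thm:main} grows with $|A|$. When $V^\gamma$ is not thin, the frames can be avoided. Let $m\ge2$ be a bound on the number of actions of each player.

\begin{theorem}\label{thm:many}
Fix $n$, and consider a repeated game with public correlation and rational inputs. Suppose that the input includes a rational $\rho>0$ such that $V^\gamma$ contains some translate of $[-\rho,\rho]^n$. Then an automaton with rational probabilities and with properties~1--4 of Theorem~\ref{thm:main} can be computed in time
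\[
\operatorname{poly}(L)\cdot m^{O_n(\log m/(\rho\epsilon(1-\gamma))^2)}.
\]
\end{theorem}
\begin{proof}
Keep $\eta$, $\delta_1$ and $\gamma_1$ as in Algorithm~\ref{alg:solve}. Put $\xi=\rho\delta_1/8$ and $l=\lceil n/\xi^2\rceil\lceil\log_2(2nm)\rceil$. Call a mixed action profile \emph{$l$-uniform} if all its probabilities are multiples of $1/l$. There are at most $m^{nl}$ such profiles.

We replace \textsc{Survivors} by the following procedure. Start with the grid $C$ of mesh $1/\lceil1/\xi\rceil$ in $[0,1]^n$. Repeatedly delete any point that is not supported at $\gamma_1$ by an $l$-uniform profile with continuation payoffs in $\co C$. For a given profile, this is a linear feasibility problem. The remaining set $Z$ is $\gamma_1$-self-generating, and so lies in $V^{\gamma_1}$. We show that it satisfies the inclusion of Lemma~\ref{lem:frame}.

Let $K=V^\gamma\supseteq c+[-\rho,\rho]^n$. For each $z\in B^\gamma(K)$, choose a grid point $y(z)$ within $\xi$ of $(1-\eta)z+\eta c$. Let $Y$ be the set of chosen points. Since $h_{K-c}(\lambda)\ge\rho\sum_i|\lambda_i|$, we have $h_{Y-c}\ge(1-\eta-\xi/\rho)h_{K-c}$. So $Y$ satisfies condition~(b) of Lemma~\ref{lem:margin}.

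Fix $z$ and $y=y(z)$. Let $(\alpha,w)$ support $z$ at $\gamma$ with $w(A)\subseteq K$. Its augmented game $H$ has payoffs in $[0,1]$. Draw $l$ actions from each $\alpha_j$, all independently, and let $\alpha'$ be the profile of empirical distributions. The variable $H_i(a_i,\alpha'_{-i})$ has mean $H_i(a_i,\alpha_{-i})$, and changing one draw changes it by at most $1/l$. By the bounded differences inequality \citep{mcd}, it differs from its mean by more than $\xi$ with probability at most $2\exp(-2\xi^2l/n)<1/(nm)$. Fix an outcome in which none of these deviations occurs, for any $i$ and $a_i$.

Define $e(a)\in\R^n$ by
\[
e_i(a)=y_i-(1-\eta)z_i-\eta c_i+(1-\eta)\big(H_i(a_i,\alpha_{-i})-H_i(a_i,\alpha'_{-i})\big).
\]
Then $\|e(a)\|\le2\xi$, so $e(a)\in\frac{\delta_1}4(K-c)$. Define $w'$ by \eqref{eq:cont}, with $\gamma'=\gamma_1$ and with $e(a)$ in place of $e$. As in Lemma~\ref{lem:margin}, $w'(A)\subseteq\co Y$ and \eqref{eq:identity} holds at each $a$.

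The number $e_i(a)$ depends only on $a_i$. So in the new augmented game, action $a_i$ earns against $\alpha'_{-i}$ exactly
\[
y_i+(1-\eta)\big(H_i(a_i,\alpha_{-i})-z_i\big).
\]
This is at most $y_i$, with equality on the support of $\alpha_i$, which contains the support of $\alpha'_i$. Thus $(\alpha',w')$ supports $y$ at $\gamma_1$. It follows that no point of $Y$ is ever deleted, and so $\co Z\supseteq(1-2\eta)K+2\eta c$.

Now run the rest of Algorithm~\ref{alg:solve}. Properties~1--4 follow as before. The set $Z$ is finite and rational, so $Z'$, $c_2$ and $Q$ are rational, and the cost of \textsc{Select} does not involve $|A|$. Formula~\eqref{eq:cont} turns the rational supporting pairs of the points of $Z'$ into supporting pairs for $Q$. Linear programming then gives rational transition lotteries. The total time is $m^{nl}$ times a polynomial in $L$, $l$ and $1/\xi$, which is within the stated bound.
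\end{proof}

\section{An Exceptional Discount Factor}\label{sec:example}

The exceptions in Theorem~\ref{thm:same} cannot be removed by a better algorithm, because the required automata may fail to exist.

\begin{theorem}\label{thm:example}
There are a four-player game with rational payoffs in $[0,1]$ and a point $v\in V^{1/2}$ such that $v$ is at distance at least $1/40$ from $W^{1/2}(M)$ for every finite automaton $M$ that is exact at $1/2$.
\end{theorem}
\begin{proof}
We use payoffs in $[-8,2]$ and obtain the distance $1/4$. Rescaling then gives the statement. Let
\[
R=\frac17\begin{pmatrix}6&3&-2\\-2&6&3\\3&-2&6\end{pmatrix}.
\]
This is a rotation about the axis through $o=(\frac13,\frac13,\frac13)$. Its trace shows that its angle $\phi$ satisfies $2\cos\phi=11/7$. That number is not an algebraic integer, so $\phi/\pi$ is irrational.

Player~4 chooses $j\in\{1,2,3\}$ and always receives $0$. We omit this coordinate from payoff profiles. Each player $i\in\{1,2,3\}$ chooses $I$ or $O$, with the following payoffs.
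\begin{center}
\begin{tabular}{c|cc}
 & the other two both play $I$ & otherwise\\\hline
$I$ & $2\cdot\mathbf{1}_{\{i=j\}}-R_{ij}$ & $-8$\\
$O$ & $2\cdot\mathbf{1}_{\{i=j\}}$ & $0$
\end{tabular}
\end{center}
The three payoffs sum to $1$ at $(I,I,I)$, to $0$ at $(O,O,O)$, and to at most $-8$ at any other profile.

\emph{An equilibrium.} Let $v=(\frac12,\frac12,0)$. It lies on the circle inscribed in the probability simplex, so every $\theta^t\equiv R^tv$ is a probability vector. In period $t$, let player~4 play $\theta^t$. Let the others play $I$ until one of them plays $O$, and $O$ forever afterwards. The expected stage payoff on the path is $2\theta^t-\theta^{t+1}$, so the discounted payoff from period $t$ is $\theta^t$. A deviation to $O$ gives player $i$ exactly $\frac12\cdot2\theta_i^t=\theta_i^t$. The punishment repeats stage-game equilibria. By the one-shot deviation principle, $v\in V^{1/2}$.

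\emph{Finite automata.} Let $M$ be exact at $1/2$. The payoff $x$ of any state satisfies $\sum_ix_i\le1$. It also satisfies $x\ge0$, since $O$ never pays less than $0$.

Suppose that in some state a player $i\le3$ uses $I$ with positive probability. Let $\pi_i$ be the probability that the other two do not both play $I$. Since $I$ is a best response,
\[
0\le x_i\le\tfrac12(2-8\pi_i)+\tfrac12,
\]
and so $\pi_i<1/2$. The other two players thus use $I$ with probability above $1/2$, and the same argument applies to them. Hence every state is either \emph{passive}, with all three playing $O$ surely, or \emph{active}, with each playing $I$ with probability above $1/2$.

Consider an active state with payoff $x$. Let $\theta$ be player~4's mixed action, and let $p$ be the probability that $(I,I,I)$ is not played. The profile $(O,O,O)$ is no more likely than $(I,O,O)$, so the three players disagree with probability at least $p/2$. Therefore
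\[
\sum_ix_i\le\tfrac12(1-4p)+\tfrac12=1-2p.
\]
On the other hand, playing $O$ forever guarantees $x_i\ge(1-p)\theta_i$, so $\sum_ix_i\ge1-p$. It follows that $p=0$ and $x=\theta$. The expected continuation payoff is then $2x-(2\theta-R\theta)=Rx$. Its coordinates sum to $1$, while the payoffs in a passive state sum to at most $1/2$. So $Rx$ is a convex combination of payoffs of active states.

If there are active states, the convex hull $X$ of their payoffs thus satisfies $RX\subseteq X$. The points of $X$ at the greatest Euclidean distance from $o$ are vertices. They form a finite set that $R$ maps into itself. In the plane $\sum_ix_i=1$, only $o$ has a finite orbit under $R$. Hence $X=\{o\}$.

Finally, $|x_1-x_3|$ is zero in active states. In a passive state it is at most half of its maximum over all states. So it vanishes everywhere, and players~1 and~3 receive equal payoffs throughout $W^{1/2}(M)$. Since $v_1-v_3=1/2$, the distance from $v$ is at least $1/4$.
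\end{proof}

\section{Discussion}\label{sec:discussion}

With public correlation, finite memory does not force approximate incentives. An arbitrarily small increase in patience allows exact finite automata to approach every mixed SPE payoff. For a given game and accuracy, even that increase is needed at only finitely many discount factors.

We have not improved the variants of \citet{bc} that work without a correlating device. Our proofs use convexity throughout, and Theorem~\ref{thm:same} also uses monotonicity in the discount factor. Without the device, the SPE payoff set can be non-convex and the pure SPE payoff set can be non-monotone, even for patient players \citep{yamamoto}. We also assume that the device and the players can realize the computed probabilities exactly.

The running times are theoretical bounds with large exponents, and the algorithms have not been implemented. We leave two questions open. One is whether, with no assumption on the shape of $V^\gamma$, the degree of the polynomial in Theorem~\ref{thm:main} can be made independent of the number of actions. The other is whether an example like that of Section~\ref{sec:example} exists with two or three players.

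\end{document}
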